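# A Short Proof of the Performance Guarantee for Data-driven Share-of-choice Product Line Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The share-of-choice (SOC) problem asks for a product line that attracts as many customers as possible away from an outside option. Liu et al. (2023a) solve it directly from survey data, counting a respondent as a buyer only if every utility vector consistent with the responses leads to a purchase. Their main result bounds the expected loss of market share by a sampling term plus an estimation term. Its proof uses Orlicz-norm maximal inequalities, two auxiliary optimization problems and two nested error decompositions. We replace these with one chain of inequalities between customer counts and one application of Jensen's inequality. No concentration inequality is invoked. The proof keeps the estimation term, reduces the sampling term by a factor of more than nine, and allows each respondent's questions to depend on the answers of all the others.

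## 1. Introduction

Product line design (PLD) determines which variants of a product a firm offers to a heterogeneous market. In the share-of-choice (SOC) problem, a line is judged by the fraction of customers who prefer one of its products to the outside option. A line chosen from data can fall short of the best one for two reasons.

- Only a sample of customers is surveyed, and a line selected for its success in the sample tends to do worse in the population.
- A survey does not reveal a respondent's utilities. It only confines them to a set.

Liu et al. (2023a) proposed a robust model built on these sets. Their Proposition 1, the main theoretical result of that paper, quantifies both losses in a single guarantee.

In this paper, we give a short and elementary proof of that guarantee. The original proof studies how the robust objective fluctuates around its mean. We observe that the distribution of this objective is not needed. Its optimal value always lies between two counts defined by the true utilities. For the lower count we need only its mean, and for the upper count only the generating function of a binomial variable. The benefit is threefold.

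- First, the proof is self-contained. Apart from elementary bounds on $\log(1+z)$, it uses only the Cauchy–Schwarz and Jensen inequalities.
- Second, it gives the full guarantee with a smaller sampling term.
- Third, it requires no independence among the respondents' utility sets, so it applies to adaptive surveys that pool information across respondents.

Section 2 discusses related work, and Section 3 sets out the problem. Section 4 states the model and the guarantee, and Section 5 concludes. The complete proofs are in the e-companion.

## 2. Literature Review

Two streams of work are relevant. Robust PLD supplies the result, and the analysis of sample-based decisions supplies the ideas behind the proof.

### 2.1. Robust Product Line Design under the First-choice Model

Early SOC models, such as that of Kohli and Sukumar (1990), treat the respondents' utilities as known. Wang and Curry (2012) let the estimated utilities vary within an uncertainty set, and Liu et al. (2023b) let their distribution vary within a Wasserstein ball. Liu et al. (2026) prove finite-sample guarantees for a Wasserstein model with a revenue objective, which is a different model from the one considered here.

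The closest work is Liu et al. (2023a), to whom the model and the guarantee are due. Theirs is the only proof of the guarantee that we know. It converts Hoeffding's inequality into an Orlicz-norm bound and makes this bound uniform, using Lemmas 2.2.1 and 2.2.2 of van der Vaart and Wellner (1996). It then introduces optimizers of the nominal sample problem and of the robust population problem. The loss is split into three differences, and one of these is split into four more.

Our proof needs none of these steps. It also settles a point about the constant. In the notation below, the original proof bounds the probability of the utility interval $[-\sqrt A d,\sqrt A d]$ by $\theta\sqrt A d$, whereas the Lipschitz condition gives twice that amount. Only $[0,\sqrt A d)$ arises here, which confirms the constant as they state it.

### 2.2. Guarantees for Sample-based Decisions

The ingredients of our proof are known in other settings. A decision that maximizes a lower bound on the objective pays only for the slack of that bound at the optimal decision. This is the pessimism principle of offline learning (Jin et al. 2021; Li et al. 2022, Section 3). Binomial counts over a finite feasible set, and margins that absorb perturbations, appear in the analysis of sampled chance constraints by Luedtke and Ahmed (2008).

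Bounding a selected exponential by the sum over all candidates and then applying Jensen's inequality is the classical route to maximal inequalities (Boucheron et al. 2013, Section 2.5). For bounded variables, that route usually rests on Hoeffding's lemma. We follow Catoni (2007, Section 1.1) in using the exact binomial transform instead. Hoeffding's lemma would halve our sampling term, but the guarantee does not require it. Our contribution is the reduction of the guarantee to these elementary steps.

## 3. Preliminary

### 3.1. The Classic Model

We use the setting of Liu et al. (2023a) and write $[k]=\{1,\dots,k\}$. A product has $A$ attributes, whose level sets $\mathcal L_1,\dots,\mathcal L_A$ partition $[L]$. A line $X=(x_1,\dots,x_M)$ consists of $M$ products, each with one level per attribute. The feasible set is

$$
\mathcal X=\Big\{X\in\{0,1\}^{M\times L}:\ \sum_{l\in\mathcal L_a}x_{ml}=1\ \ \forall m\in[M],\,a\in[A]\Big\}.
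$$

In particular, $|\mathcal X|\le 2^{LM}$, and every product has Euclidean norm $\|x_m\|=\sqrt A$.

A customer with partworth vector $u\in\mathbb R^L$ gives utility $u^Tx_m$ to product $m$ and utility $0$ to the outside option. The customer buys from $X$ when

$$
g_X(u)\equiv\max_{m\in[M]}u^Tx_m\ \ge\ 0 .
$$

Let $\tilde u$ follow the population distribution $\Pi^*$. The market share of $X$ is

$$
F(X)=P\big(g_X(\tilde u)\ge0\big),
$$

and $X^*$ denotes a fixed maximizer of $F$ over $\mathcal X$. The true partworths $\hat u_1,\dots,\hat u_N$ of the respondents are independent draws from $\Pi^*$. If they were observed, the classic model would maximize the number of buyers in the sample,

$$
S(X)=\#\{n\in[N]: g_X(\hat u_n)\ge0\}.
$$

### 3.2. Conjoint Analysis and Polyhedral Estimation

In a conjoint survey, each comparison of two products places a linear constraint on the respondent's partworths. The polyhedral method of Toubia et al. (2003, 2004) collects the questions $Q_n$ and responses $\hat r_n$ of respondent $n$ in the set

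$$
\mathcal U_n=\{u: Q_nu\ge\hat r_n\}.
$$

As in Liu et al. (2023a), responses are free of error, so $\hat u_n\in\mathcal U_n$. We assume nothing about how the questions are chosen.

## 4. The End-to-end SOC Model

The model of Liu et al. (2023a), with the outside utility normalized to $0$ as above, is

$$
\text{[PCO-R]}\qquad \max_{X\in\mathcal X}\ \frac{R(X)}{N},\qquad R(X)=\sum_{n\in[N]}\ \inf_{u\in\mathcal U_n}\mathbf 1\{g_X(u)\ge0\}.
$$

Thus $R(X)$ counts the respondents whose answers prove that they would buy from $X$. Let $X^N$ be an optimal solution, with ties broken in any measurable way.

### 4.1. Performance Guarantee

Proposition 1 bounds the market share lost by offering $X^N$ in place of $X^*$. All logarithms are natural.

**Proposition 1.** *Suppose that*

- *a) each $\mathcal U_n$, $n\in[N]$, has Euclidean diameter at most $d$;*
- *b) for every $X\in\mathcal X$, the distribution function of $g_X(\tilde u)$ is Lipschitz with constant $\theta$.*

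*Then*

$$
\mathbb E\,\big|F(X^N)-F(X^*)\big|\ \le\ \sqrt{\frac{2\log|\mathcal X|}{N}}+\theta\sqrt A\,d. \tag{1}
$$

*In particular, the guarantee of Liu et al. (2023a, Proposition 1) holds:*

$$
\mathbb E\,\big|F(X^N)-F(X^*)\big|\ \le\ 4\log(2)\,e\sqrt{\frac{2(LM+2)}{N}}+\theta\sqrt A\,d. \tag{2}
$$

Each term of (1) comes from one step of the proof.

- The estimation term accounts for respondents who buy from $X^*$ with a utility margin below $\sqrt A d$. Every other buyer of $X^*$ is recognized as a buyer from the survey, whichever questions were asked.
- The sampling term bounds the expected amount by which the sample share of a selected line exceeds its market share. It is valid for any rule that selects a line from $\mathcal X$.

Liu et al. (2023a) also discuss the tail probability of the loss in their e-companion. The same calculation covers it.

**Corollary 1.** *Under the conditions of Proposition 1, for every $\epsilon>0$,*

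$$
P\Big(\big|F(X^N)-F(X^*)\big|>\epsilon+\theta\sqrt A\,d\Big)\le(|\mathcal X|+1)\,e^{-N\epsilon^2/8}.
$$

**Remark 1 (Adaptive Surveys).** The column-generation survey of Liu et al. (2023a) chooses each new question using all respondents' earlier answers. The summands of $R(X)$ can then be dependent, so Hoeffding's inequality does not apply to them directly. Our proof uses only the independence of the true partworths. It therefore covers this survey whenever a) and b) hold.

**Remark 2 (Weaker Conditions).** Condition b) is used only for $X^*$. The sets $\mathcal U_n$ need not be polyhedra, and $\mathcal X$ may be replaced by any fixed nonempty subset, for instance to impose side constraints.

## 5. Conclusions

The performance guarantee of the end-to-end SOC model follows from a comparison of customer counts and Jensen's inequality. The comparison holds for every realization of the survey, so the guarantee is unaffected by how the questions are designed.

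Two directions remain for future work. The first is response error, under which $\mathcal U_n$ may fail to contain $\hat u_n$. The second is survey design. The proof uses the width of $\mathcal U_n$ only in the directions of the products in $X^*$, and it would be useful to know how quickly a goal-directed survey can reduce those widths.

# E-companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

**Step 1: Comparing counts.** Let $T=\#\{n\in[N]: g_{X^*}(\hat u_n)\ge\sqrt A d\}$. If respondent $n$ is counted in $T$, then $\hat u_n^Tx_m^*\ge\sqrt A d$ for some $m$. By a) and Cauchy–Schwarz, every $u\in\mathcal U_n$ then satisfies

$$
u^Tx^*_m\ \ge\ \hat u_n^Tx^*_m-\sqrt A\,\|u-\hat u_n\|\ \ge\ 0,
$$

so $n$ is also counted in $R(X^*)$. Since $X^N$ maximizes $R$ and $\hat u_n\in\mathcal U_n$ for all $n$,

$$
T\le R(X^*)\le R(X^N)\le S(X^N). \tag{EC.1}
$$

Moreover, by b),

$$
\frac{\mathbb E\,T}{N}=F(X^*)-P\big(0\le g_{X^*}(\tilde u)<\sqrt A d\big)\ \ge\ F(X^*)-\theta\sqrt A d. \tag{EC.2}
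$$

**Step 2: From the sample to the population.** If $|\mathcal X|=1$, the loss is zero. Otherwise, set $t=\sqrt{2\log|\mathcal X|/N}>0$ and

$$
W(X)=\frac{(1+t)^{S(X)}}{(1+tF(X))^N}.
$$

For fixed $X$, the numerator is a product of $N$ independent factors, each with mean $1+tF(X)$. Hence $\mathbb E\,W(X)=1$. Because $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$, and $0\le S(X)\le N$,

$$
t\big(S(X)-NF(X)\big)-\frac{Nt^2}{2}\ \le\ \log W(X)\qquad\text{for all }X\in\mathcal X. \tag{EC.3}
$$

Take $X=X^N$. Then (EC.1), the bound $W(X^N)\le\sum_XW(X)$ and Jensen's inequality give

$$
t\big(\mathbb E\,T-N\,\mathbb E F(X^N)\big)-\frac{Nt^2}{2}\ \le\ \mathbb E\log W(X^N)\ \le\ \log\sum_{X\in\mathcal X}\mathbb E\,W(X)=\log|\mathcal X|=\frac{Nt^2}{2}.
$$

Dividing by $Nt$ yields $\mathbb E\,T/N-\mathbb EF(X^N)\le t$. With (EC.2), this gives

$$
F(X^*)-\mathbb EF(X^N)\le t+\theta\sqrt A d,
$$

which is (1) because $F(X^N)\le F(X^*)$ always holds. Finally, (2) follows from $\log|\mathcal X|\le LM$ and $4\log(2)\,e>1$. ∎

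### EC.1.2. Proof of Corollary 1

Set $t=\epsilon/2$. For a binomial variable $B$ with parameters $N$ and $p$, let $W=(1+t)^B/(1+tp)^N$. As in Step 2, $\mathbb E\,W=1$ and $\log W\ge t(B-Np)-Nt^2/2$. Markov's inequality therefore gives

$$
P(B-Np>Nt)\le P\big(W>e^{Nt^2/2}\big)\le e^{-N\epsilon^2/8}.
$$

Apply this to the $|\mathcal X|+1$ binomial variables $N-T$ and $S(X)$, $X\in\mathcal X$. Outside an event of probability at most $(|\mathcal X|+1)e^{-N\epsilon^2/8}$, we have $T\ge\mathbb E\,T-Nt$ and $S(X)\le NF(X)+Nt$ for all $X$. In that case, (EC.1) and (EC.2) give

$$
F(X^*)\ \ge\ F(X^N)\ \ge\ \frac{S(X^N)}N-t\ \ge\ \frac TN-t\ \ge\ F(X^*)-\theta\sqrt A d-\epsilon,
$$

as required. ∎
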